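\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf{1}}
\def\e{\varepsilon}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\begin{document}

\title{Image Conservation by Very Sparse Random Matrices:\\ a Rank Formula and a Threshold for Every Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized matrix decompositions begin by multiplying a matrix $A$ by $k$ random test vectors. When these vectors are very sparse, they read only a sample of the columns of $A$ and add the sampled columns together. We determine how much of the image is lost in this addition. For every $A$, every density $p\le 1/2$ and every distribution of the non-zero entries, the expected rank of the product is
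$\min_t\{\rho(t)+t\ln(t/k)-t+k\}+\mathcal{O}(k^{2/3})$,
where $\rho(t)$ is the expected rank of the columns read by $t$ test vectors. For the identity matrix this is the Karp--Sipser formula. We also find, up to a factor $1+o(1)$, the first $k$ at which the whole image of a rank $r$ matrix is recovered. Asymptotically, it is at most $e/(e-1)$ times the larger of $r$ and the number of test vectors needed to read a spanning set of columns. Fourier matrices attain this constant. For sparse-Gaussian test vectors, we also compare the smallest singular value of the product with that of a column sample.
\end{abstract}

\section{Introduction}

A randomized decomposition of an $m\times n$ matrix $A$ usually starts from a product $A\Omega$, where $\Omega$ is a random $n\times k$ matrix. The rest of the computation takes place in the image of this product \cite{HMT}. A sparse $\Omega$ makes the product cheap, but it may lose a part of the image of $A$.

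Aizenbud and Averbuch \cite{AA} study matrices $\Omega$ with i.i.d.\ sub-Gaussian entries that are non-zero with probability $p$. Their guarantee for a rank $r$ approximation asks for $k$ of order $\log(1/p)(r+p^{-3})$. Their experiments take place far outside this range. They use $p=3/n$, and in one experiment $r=200$, $k=500$ and $n=2^{20}$. Such an $\Omega$ reads about $1500$ columns out of a million. It cannot work for all matrices, and on a given matrix it recovers at most the span of the columns that it reads. This leads to our question: \emph{for a given $A$, how much of this span survives when the sampled columns are added together, and for which $k$ is the whole image recovered?}

Three groups of earlier results are related to this question.
1.~Sparse embeddings and injections of size $\mathcal{O}(r\log r)$, and later $\mathcal{O}(r)$, are given in \cite{Cohen,CDDR,Tropp25,CEMT,Heidary,Beretta}, and a sparse rank preserving map is given in \cite{CKL}. Guarantees that hold for every input require each column to be read with high probability. For incoherent inputs, \cite{Tropp25} allows fewer non-zeros, but at least order $r\log r$ of them. Sketches of sublinear cost are analyzed for random inputs in \cite{LPSZ}.
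2.~For $A=I$, the question concerns the rank of a sparse random matrix. Its limit is given by the formula that Karp and Sipser found for matchings \cite{KS}. See \cite{BLS} for adjacency matrices, \cite{CEGHR} for arbitrary fields and weights, and \cite{GKSS} for an exact description in the real $0/1$ case. These proofs use the tree-like local structure of a sparse random graph. An arbitrary factor $A$ destroys this structure.
3.~For generic weights, the rank of $A\Omega$ is the largest number of independent columns of $A$ that can be chosen from the supports of distinct test vectors. In a closely related model, this ``rainbow'' problem is solved for spanning trees of the complete graph in \cite{FM}. A general coupling for rainbow problems, which gives up about $r$ of the $k$ colors, appears in \cite{FK}.

We know of no earlier formula, for the rank or for the threshold, that covers a general $A$. Let $\rho(t)$ be the expected rank of a sample that contains each column of $A$ independently with probability $1-(1-p)^t$. We show in Theorem \ref{thm:rank} that
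\begin{equation}\label{eq:intro}
\E\rank(A\Omega)=\min_{0\le t\le k}\Big\{\rho(t)+t\ln\frac tk-t+k\Big\}+\mathcal{O}(k^{2/3}).
\end{equation}
The implied constant is absolute. Nothing is assumed about $A$, the density is any $p\le1/2$, and the distribution of the non-zero entries does not appear in the formula.

It is suggested in \cite{AA} that test vectors can be added until the approximation is good enough. Let $A$ have rank $r$. Denote by $T$ the first $k$ for which $A\Omega$ has the same image as $A$, and by $\tau$ the first $k$ for which the columns that were read span this image. Theorem \ref{thm:time} shows that $T=(1+o(1))\max(\tau,b)$ with high probability as $r\to\infty$, where $b$ is a deterministic number read off from Eq.~\eqref{eq:intro}. It follows that for every matrix
\[
\max(r,\tau)\le T\le(1+o(1))\frac{r}{1-e^{-r/\tau}}\le\Big(\frac{e}{e-1}+o(1)\Big)\max(r,\tau).
\]
The first upper bound is attained on the Fourier subspaces used in the experiments of \cite{AA}. The second is attained on the same subspaces when $p=1/n$.

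These statements concern exact rank. For the sparse-Gaussian distribution implemented in \cite{AA}, Theorem \ref{thm:stable} adds a bound on the conditioning. If $k\ge(1+\e)(\sqrt r+\sqrt t)^2$, then $\sigma_r(A\Omega)$ is at least the $r$th singular value of the columns read by $t$ test vectors, in distribution and up to a factor $\mathcal{O}_\e(\sqrt{\ln r})$. The sample may be arbitrarily ill conditioned.

Section \ref{sec:prelim} collects the notation and the probabilistic tools. Section \ref{sec:main} proves the rank formula and the threshold. Section \ref{sec:approx} applies them to low rank approximation and proves the conditioning bound. Section \ref{sec:examples} contains examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Test Vectors and Column Samples}

Throughout, $A$ is a real or complex matrix of rank $r\ge1$ with columns $a_1,\dots,a_n$, and $A_X$ is the submatrix with columns in $X$. The results of Section \ref{sec:main} also hold, with the same proofs, over finite fields. Unless stated otherwise, $C$ is an absolute constant that may change from line to line. We fix $0<p\le1/2$ and put $\gamma=-\ln(1-p)$. Note that $p\le\gamma\le p/(1-p)\le 2p$.

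\begin{definition}
Let $Z$ be a random variable with $\P(Z=0)=0$. A \emph{test vector} $\omega$ has $n$ independent entries. Each is a copy of $Z$ with probability $p$ and is zero otherwise. Given i.i.d.\ test vectors $\omega_1,\omega_2,\dots$ with supports $S_1,S_2,\dots$, we write
\[
\Omega_k=[\omega_1,\dots,\omega_k],\qquad y_i=A\omega_i,\qquad H_k=\spn(y_1,\dots,y_k).
\]
The symbols $\omega,S,y$ denote a further independent copy of $\omega_1,S_1,y_1$.
\end{definition}

Up to scaling, this is the model of \cite{AA} without its conditions on the moments and the tails of $Z$.

\begin{definition}
Give each index $j$ an independent exponential clock of rate $\gamma$, independent of the test vectors. The \emph{column sample} $X_t$ is the set of indices whose clocks have rung by time $t$. We write
\[
G_t=\spn\{a_j:j\in X_t\},\qquad \rho(t)=\E\dim G_t .
\]
\end{definition}

For an integer $k$, the sets $X_k$ and $S_1\cup\dots\cup S_k$ have the same distribution. For a subspace $H$ put
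\[
\nu(H)=\gamma\cdot\#\{j:a_j\notin H\}.
\]
A test vector reads a column outside $H$ with probability $1-e^{-\nu(H)}$. The process $\dim(H+G_t)$ increases by one at rate $\nu(H+G_t)$. In particular, $\rho'(t)=\E\nu(G_t)$, so $\rho$ is increasing and concave.

\begin{definition}
For $t\ge0$ and $k>0$ let
\[
D(t,k)=t\ln\frac tk-t+k,\qquad \Psi(k)=\min_{t\ge0}\{\rho(t)+D(t,k)\}.
\]
\end{definition}

The function $D$ is non-negative, $D(0,k)=k$, $D(k,k)=0$ and $\partial_tD=\ln(t/k)$. Hence, the minimum is attained in $[0,k]$ and $\Psi(k)\le\min(k,\rho(k))$. The function $\Psi$ is non-decreasing: if $t$ is a minimizer for $k$ and $k'<k$, use $\min(t,k')$ for $k'$. We also need the elementary relations
\begin{equation}\label{eq:legendre}
D(xk,k)=kD(x,1),\qquad 1-e^{-\nu}=\min_{x\ge0}\{x\nu+D(x,1)\}.
\end{equation}

\subsection{Concentration Inequalities}

Two known results are used.

\begin{theorem}[Theorem 6.12 and Corollary 3.7 in \cite{BLM}]\label{thm:sb}
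Let $\xi$ be the dimension of the span of finitely many independent random vectors. Then $\E z^{\xi}\le e^{(z-1)\E\xi}$ for all $z>0$, and $\operatorname{Var}\xi\le\E\xi$.
\end{theorem}

The cited statements concern self-bounding functions. They apply because deleting one vector lowers the dimension by $0$ or $1$, and at most $\xi$ of the vectors lower it.

\begin{theorem}[Matrix Chernoff bound \cite{Tropp12}]\label{thm:chernoff}
Let $r\ge2$, let $M$ be a positive definite $r\times r$ matrix, and let $Y_i$ be finitely many independent matrices with $0\preceq Y_i\preceq M$. Put $\Lambda=\sum\E Y_i$ and $J=\lceil16\ln r\rceil$. With probability at least $1-2/r$,
\[
\tfrac12\Lambda-JM\preceq\sum Y_i\preceq2\Lambda+JM .
\]
\end{theorem}

To obtain this form from Theorem 1.1 in \cite{Tropp12}, add $J$ constant summands $M$ and conjugate by $(\Lambda+JM)^{-1/2}$. The summands then have norm at most $1/J$ and their expectations add up to $I$.

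\subsection{Leaving a Subspace}

The vector $y$ may belong to $H$ although it involves columns outside $H$. The next two lemmas control such cancellations.

\begin{lemma}\label{lem:crude}
For every subspace $H$, we have $1-e^{-\nu(H)}\le6\,\P(y\notin H)$.
\end{lemma}

\begin{proof}
Let $B$ be a largest set of indices of columns outside $H$ such that $u=\gamma|B|\le1$. Since $\gamma<1$, we have $u\ge\min(\nu(H),1/2)\ge(1-e^{-\nu(H)})/2$. Condition on the entries of $\omega$ outside $B$. If their contribution to $y$ lies in $H$, then $|S\cap B|=1$ implies $y\notin H$. Otherwise, $S\cap B=\emptyset$ implies $y\notin H$. Each of these two events has probability at least $ue^{-u}\ge u/e$.
\end{proof}

The second lemma applies Odlyzko's conditioning argument \cite{Odlyzko} inside a random set that contains the support.

\begin{lemma}\label{lem:escape}
For every subspace $H$ and every real $h\ge3$,
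\[
\P(y\in H)\le\E\,(1-1/h)^{\dim(H+G_h)-\dim H}.
\]
\end{lemma}

\begin{proof}
Generate $S$ by drawing $X_h$ and keeping each of its elements with probability $q=p/(1-(1-p)^h)$. Bernoulli's inequality gives $q\ge1/h$. Since $p\le1/2$ and $h\ge3$, we also have $q\le4/7\le1-1/h$. Thus, given $X_h$, the entries of $\omega$ in $X_h$ are independent, and each takes any prescribed value with probability at most $1-1/h$.

Choose $B\subset X_h$ whose columns form a basis of $(H+G_h)/H$, and condition on the entries outside $B$. At most one choice of the entries in $B$ gives $y\in H$. It has probability at most $(1-1/h)^{|B|}$.
\end{proof}

\subsection{Samples that Nearly Span}

If a sample has some chance of spanning, then a slightly larger sample misses very few columns. The first lemma is a form of Talagrand's inequality for two product measures \cite[Section 2.3]{Talagrand}. We prove the version that we need.

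\begin{lemma}\label{lem:two}
For $0<s<t$, we have $\E(t/s)^{r-\dim G_t}\le1/\P(\dim G_s=r)$.
\end{lemma}

\begin{proof}
Put $\theta=t/s$. For a non-empty increasing family $\mathcal F$ of subsets of $\{1,\dots,n\}$, let $d(X)$ be the least number of elements that must be added to $X$ to enter $\mathcal F$. We show by induction on $n$ that
\[
\E\theta^{d(X_t)}\,\P(X_s\in\mathcal F)\le1 .
\]
The lemma is the case of the family of spanning sets. The case $n=0$ is trivial.

Let $\mathcal F_0\subset\mathcal F_1$ be the sections of $\mathcal F$ in which the element $n$ is absent and present, respectively. Let $\alpha_0\le\alpha_1$ be their probabilities at time $s$, and let $d_0,d_1$ be their distance functions, with $d_0=\infty$ if $\mathcal F_0$ is empty. If $n\in X$, then $d=d_1$. Otherwise, $d\le\min(d_0,1+d_1)$. Put $u=1-e^{-\gamma t}$, $v=1-e^{-\gamma s}$ and $z=\max(\alpha_0/\alpha_1,1/\theta)\le1$. By the induction hypothesis,
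\[
\E\theta^{d(X_t)}\le\frac1{\alpha_1}\Big(u+\frac{1-u}{z}\Big),\qquad\text{while}\qquad \P(X_s\in\mathcal F)\le\alpha_1\big(v+(1-v)z\big).
\]
The product of the two right hand sides is $1+(1-z)\big(v(1-u)/z-u(1-v)\big)$. It is at most $1$, because
\[
\frac1z\le\frac ts\le\frac{e^{\gamma t}-1}{e^{\gamma s}-1}=\frac{u(1-v)}{v(1-u)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nu}
For $k,w>0$,
\[
\E\exp\Big(\frac{w^2}{k+w}\,\nu(G_{k+2w})\Big)\le\frac1{\P(\dim G_k=r)}.
\]
\end{lemma}

\begin{proof}
Put $\theta=(k+w)/k$. The sample $X_t$ is a finite Markov chain, and $r-\dim G_t$ drops by one at rate $\nu(G_t)$. Therefore,
\[
\theta^{\,r-\dim G_t}\exp\Big(\big(1-\theta^{-1}\big)\int_{k+w}^t\nu(G_s)\,ds\Big),\qquad t\ge k+w,
\]
is a martingale. Lemma \ref{lem:two} bounds its expectation at $t=k+w$. At $t=k+2w$, the first factor is at least $1$ and the integral is at least $w\,\nu(G_{k+2w})$.
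\end{proof}

\section{Image conservation of very sparse random matrices}\label{sec:main}

In this section we compute the rank of $A\Omega_k$ and then find the first $k$ for which it equals $r$. Lemmas \ref{lem:upper} and \ref{lem:lower} bound the expected rank from above and from below, and Theorem \ref{thm:rank} combines them. The rank formula leaves $\mathcal{O}(k^{2/3})$ dimensions undecided. Lemma \ref{lem:last} treats these dimensions, and Theorem \ref{thm:time} follows. The statements depend on each other as follows:
\[
\begin{array}{ccccccccc}
\text{L \ref{lem:escape}}&\to&\text{L \ref{lem:lower}}&\to&\text{T \ref{thm:rank}}&\to&\text{L \ref{lem:last}}&\to&\text{T \ref{thm:time}}\\
&&\uparrow&&\uparrow&&\uparrow&&\\
&&\text{T \ref{thm:sb}}&&\text{L \ref{lem:upper}}&&\text{L \ref{lem:crude}, L \ref{lem:nu}}&&
\end{array}
\]

Both bounds on the rank use the function
\[
R(i,t)=\E\dim(H_i+G_t),
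\]
which joins $R(k,0)=\E\rank(A\Omega_k)$ to $R(0,t)=\rho(t)$. The upper bound is an interpolation of the kind used for sparse codes in \cite{Montanari} and for ranks in \cite{CEGHR}. The lower bound is guided by the Hamilton--Jacobi view of mean field models \cite{Mourrat}: the definition of $\Psi$ is the Hopf--Lax formula for the equation $\partial_iR=1-e^{-\partial_tR}$. No result from these works is needed.

\begin{lemma}[Upper bound]\label{lem:upper}
For every integer $k\ge1$, we have $R(k,0)\le\Psi(k)+\sqrt k$.
\end{lemma}

\begin{proof}
Let $N_s$ be an independent Poisson variable with mean $s$. Put $H=H_{N_s}+G_t$ and $\tilde R(s,t)=\E\dim H$. This function is smooth, and
\[
\partial_t\tilde R=\E\nu(H),\qquad \partial_s\tilde R=\P(y\notin H)\le\E\big(1-e^{-\nu(H)}\big).
\]
By Eq.~\eqref{eq:legendre}, $\partial_s\tilde R\le x\,\partial_t\tilde R+D(x,1)$ for every $x\ge0$. Integration along the segment from $(0,xk)$ to $(k,0)$ gives $\tilde R(k,0)\le\rho(xk)+D(xk,k)$. Hence, $\tilde R(k,0)\le\Psi(k)$. One test vector changes the rank by at most one, so $R(k,0)\le\tilde R(k,0)+\E|N_k-k|\le\Psi(k)+\sqrt k$.
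\end{proof}

For the lower bound we follow the minimizer in the definition of $\Psi$ while the test vectors are added. Minimality forces the dimension to grow at a certain rate when more columns are sampled. Lemma \ref{lem:escape} turns this growth into a lower bound on the probability that the next test vector increases the dimension.

\begin{lemma}[Lower bound]\label{lem:lower}
For every integer $k\ge1$, we have $R(k,0)\ge\Psi(k)-16k^{2/3}$.
\end{lemma}

\begin{proof}
For $0\le i\le k-1$ define
\[
F_i=\min_{t\ge0}\{R(i,t)+D(t,k-i)\}.
\]
Then $F_0=\Psi(k)$. The choice $t=0$ shows that $F_i\le k$ and that $F_{k-1}\le R(k,0)+1$.

Fix $1\le i\le k-1$. Put $l=k-i$ and $h=3(kl)^{1/3}$, and let $t\in[0,l]$ attain the minimum in $F_i$. Denote
\[
\xi=\dim(H_i+G_t),\qquad \xi'=\dim(H_i+G_{t+h}),\qquad P=\P(y\in H_i+G_t).
\]
Note that $\E\xi\le F_i\le k$. We bound $F_i-F_{i-1}$ in three steps.

\begin{description}
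\item[Step 1:] Since $t$ is a minimizer,
\[
\E(\xi'-\xi)\ge D(t,l)-D(t+h,l)=\int_t^{t+h}\ln\frac ls\,ds\ge h\ln\frac l{t+h}.
\]
Also $\xi'\ge\xi$. Thus, $\E(\xi'-\xi)\ge h\ln(1/x)$, where $x=\min(1,(t+h)/l)$.

\item[Step 2:] Given $X_t$, the set $X_{t+h}$ is distributed as the union of $X_t$ and an independent copy of $X_h$. Lemma \ref{lem:escape}, applied conditionally to $H=H_i+G_t$, gives $P\le\E(1-1/h)^{\xi'-\xi}$. Put $z=(1-1/h)^2$. By the Cauchy--Schwarz inequality and Theorem \ref{thm:sb},
\[
P\le\big(\E z^{\xi'}\big)^{1/2}\big(\E z^{-\xi}\big)^{1/2}
\le\exp\Big(-\frac{1-z}2\,\E(\xi'-\xi)+\frac{(1-z)^2}{2z}\,\E\xi\Big).
\]
We have $(1-z)/2=h^{-1}(1-\frac1{2h})$ and $(1-z)^2/(2z)\le5/h^2$. By Step 1,
\[
Pe^{-5k/h^2}\le x^{1-\frac1{2h}}\le x+\frac1{2h},
\]
where the last step is the weighted arithmetic--geometric mean inequality. Since $P\le1$, the left hand side is at least $P-5k/h^2$. Hence,
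\begin{equation}\label{eq:P}
P\le\frac{t+h}l+\frac1{2h}+\frac{5k}{h^2}.
\end{equation}

\item[Step 3:] We use the same $t$ in the minimum that defines $F_{i-1}$. Since $H_{i-1}\subset H_i$,
\[
R(i,t)-R(i-1,t)=\P(y\notin H_{i-1}+G_t)\ge1-P .
\]
Since $t\le l$,
\[
D(t,l)-D(t,l+1)=t\ln\Big(1+\frac1l\Big)-1\ge\frac t{l+1}-1\ge\frac{t-1}l-1 .
\]
By adding these inequalities and using Eq.~\eqref{eq:P} we get
\[
F_i-F_{i-1}\ge-\frac{h+1}l-\frac1{2h}-\frac{5k}{h^2}\ge-5k^{1/3}l^{-2/3}.
\]
\end{description}
Finally, $\sum_{l=1}^{k}l^{-2/3}\le3k^{1/3}$. Summation over $i$ gives $R(k,0)+1\ge F_{k-1}\ge\Psi(k)-15k^{2/3}$.
\end{proof}

The two lemmas and Theorem \ref{thm:sb} give the first main result.

\begin{theorem}[Rank of the product]\label{thm:rank}
For every matrix $A$, every $0<p\le1/2$, every $Z$ and every $k\ge1$,
\[
\Psi(k)-16k^{2/3}\le\E\rank(A\Omega_k)\le\Psi(k)+\sqrt k,\qquad\operatorname{Var}\rank(A\Omega_k)\le k .
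\]
\end{theorem}

We turn to the recovery of the whole image.

\begin{definition}
With $k$ ranging over the positive integers, let
\begin{align*}
T&=\min\{k:\rank(A\Omega_k)=r\},\\
\tau&=\min\{k:\rank A_{S_1\cup\dots\cup S_k}=r\},\\
b&=\min\{k:\Psi(k)+k^{2/3}\ge r\}.
\end{align*}
\end{definition}

Always $T\ge\max(r,\tau)$, and $b\ge r/2$ because $\Psi(k)\le k$. Neither $\tau$ nor $b$ depends on the values of the non-zero entries.

\begin{lemma}[The last dimensions]\label{lem:last}
Let $0<\e\le1$, let $k\ge b$ be an integer, and put $w=\lceil\e k\rceil$ and $K=k+3w$. Then
\[
\P(\tau\le k,\ T>K)\le C\e^{-4}k^{-1/6}.
\]
\end{lemma}

\begin{proof}
We may assume that $\e^4k^{1/6}$ exceeds a large absolute constant and that $\P(\tau\le k)\ge1/k$. Note that $K\le4k$ and $k^{5/6}\le w\le k$. Let
\[
\mathcal U=\{i\le K:\ a_j\notin H_K\text{ for some }j\in S_i\}.
\]
If $\tau\le k$ and $T>K$, then $\mathcal U\ne\emptyset$. We treat large and small $\mathcal U$ separately.

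\begin{description}
\item[Step 1:] By symmetry, the inclusion $H_{K-1}\subset H_K$ and Lemma \ref{lem:crude},
\[
\E|\mathcal U|=K\,\P(K\in\mathcal U)\le K\,\E\big(1-e^{-\nu(H_{K-1})}\big)\le6K\,\P(y\notin H_{K-1}).
\]
The increments $R(i+1,0)-R(i,0)=\P(y\notin H_i)$ are non-increasing in $i$. Their sum over $k\le i<K$ is at most $r-R(k,0)$. This is at most $17k^{2/3}$, by Theorem \ref{thm:rank} and since $k\ge b$. Hence, $\P(y\notin H_{K-1})\le17k^{2/3}/(3w)$. Markov's inequality gives
\[
\P(|\mathcal U|>k^{5/6})\le C\e^{-1}k^{-1/6}.
\]

\item[Step 2:] We use a union bound in the style of sample compression \cite{FW}. For $U\subset\{1,\dots,K\}$, let $G^U$ be the span of all the columns read by the test vectors $\omega_i$ with $i\le K$ and $i\notin U$. By the definition of $\mathcal U$, we have $G^{\mathcal U}\subset H_K$. If $i\in\mathcal U$, then $\omega_i$ reads at least \emph{two} columns outside $H_K$, because $y_i\in H_K$. These columns are also outside $G^{\mathcal U}$.

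Fix a set $U$ of size $q\le w$. The subspace $G^U$ is distributed as $G_{K-q}$ and is independent of the supports $S_i$, $i\in U$. Given $G^U$, each of these supports contains two columns outside $G^U$ with probability at most $\nu(G^U)^2$. Since $K-q\ge k+2w$,
\begin{equation}\label{eq:union}
\P(|\mathcal U|=q)\le\binom Kq\,\E\,\nu(G_{k+2w})^{2q}.
\end{equation}

\item[Step 3:] Put $Y=\frac12\e^2k\,\nu(G_{k+2w})$. Lemma \ref{lem:nu} gives $\E e^Y\le k$. For $u=2q+\ln k$ we have $(Y/u)^{2q}\le1+e^{Y-u}$, and therefore $\E Y^{2q}\le2u^{2q}$. We substitute this and $\binom Kq\le(4ek/q)^q$ in Eq.~\eqref{eq:union}. For $1\le q\le k^{5/6}$ we get
\[
\P(|\mathcal U|=q)\le2\Big(\frac{16e\,(2q+\ln k)^2}{\e^4kq}\Big)^q\le2\big(C\e^{-4}k^{-1/6}\big)^q .
\]
The sum of this geometric series, together with Step 1, proves the lemma.\qedhere
\end{description}
\end{proof}

\begin{theorem}[Number of test vectors]\label{thm:time}
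For every matrix $A$ of rank $r$, every $0<p\le1/2$, every $Z$ and every $0<\e\le1$,
\[
\max(\tau,b)\le T\le(1+\e)\max(\tau,b)
\]
holds with probability at least $1-C\e^{-5}r^{-1/6}$.
\end{theorem}

\begin{proof}
We may assume that $\e^5r^{1/6}$ is large, so that $\e b\ge1$. For $k=b-1$, Theorem \ref{thm:rank} gives $\E\rank(A\Omega_k)\le r-k^{2/3}+\sqrt k$. By Chebyshev's inequality, $\P(T<b)\le Cr^{-1/3}$. Since $T\ge\tau$, the lower bound follows.

Put $k_0=b$ and $k_{i+1}=k_i+\lceil\e k_i\rceil$. The event of Lemma \ref{lem:last} occurs for some $k_i$ with probability at most
\[
C\e^{-4}\sum_{i\ge0}k_i^{-1/6}\le C\e^{-5}r^{-1/6}.
\]
Suppose that it occurs for none, and take the first $k_i\ge\max(\tau,b)$. Then $k_i\le(1+2\e)\max(\tau,b)$ and $T\le(1+6\e)k_i$. It remains to replace $\e$ by $\e/20$.
\end{proof}

\begin{corollary}[A bound for all matrices]\label{cor:universal}
With probability at least $1-C\e^{-5}r^{-1/6}$,
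\[
T\le(1+\e)\frac r{1-e^{-r/\tau}}\le(1+\e)\frac e{e-1}\max(r,\tau).
\]
\end{corollary}

\begin{proof}
The function $g(u,t)=u/(1-e^{-u/t})$ increases in both variables and is at least $\max(u,t)$. Monotonicity gives the second inequality.

We may again assume that $\e^5r^{1/6}$ is large. Put $r'=r-r^{2/3}$ and define $t_0$ by $\rho(t_0)=r'$. By Theorem \ref{thm:sb} and Chebyshev's inequality, $\P(\tau\le t_0)\le\P(\dim G_{t_0}=r)\le r^{-1/3}$. Concavity gives $\rho(t)\ge r'\min(1,t/t_0)$. By Eq.~\eqref{eq:legendre},
\[
\Psi(k)\ge\min\big\{r',\,k(1-e^{-r'/t_0})\big\}.
\]
If $k\ge g(r,t_0)$, then $\Psi(k)\ge r'$ and $k\ge r$. Hence, $b\le g(r,t_0)+1$. On the event $\tau>t_0$ we get $\max(\tau,b)\le g(r,\tau)+1$. Apply Theorem \ref{thm:time} with $\e/2$.
\end{proof}

\section{Low rank approximation}\label{sec:approx}

\subsection{Randomized SVD with very sparse projections}

In this subsection $A$ may have any rank, and $r$ is the rank of the desired approximation. The following known bound connects Section \ref{sec:main} to matrix decompositions.

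\begin{theorem}[From Theorem 9.1 in \cite{HMT}]
Let the columns of $V$ be the $r$ leading right singular vectors of $A$, and let the columns of $Q$ be an orthonormal basis of the image of $A\Omega$. If $V^*\Omega$ has rank $r$, then
\begin{equation}\label{eq:hmt}
\|A-QQ^*A\|_2\le\Big(1+\frac{\|\Omega\|_2}{\sigma_r(V^*\Omega)}\Big)\sigma_{r+1}(A).
\end{equation}
\end{theorem}

The aim in \cite{AA} is an error bound that is proportional to $\sigma_{r+1}(A)$ and does not involve the other singular values. For given $V$ and $\Omega$, the rank condition is also necessary for such a bound. Indeed, if it fails, then $A=VV^*$ has $\sigma_{r+1}(A)=0$ and error $1$. Thus, Theorem \ref{thm:time}, applied to $V^*$, determines the first $k$ for which such a bound exists.

\subsection{Conditioning of sparse-Gaussian projections}

The size of the factor in Eq.~\eqref{eq:hmt} depends on $\sigma_r(V^*\Omega_k)$. This value is at most $\|\Omega_k\|_2$ times the $r$th singular value of the columns of $V^*$ that were read. We prove a converse. The first step adapts the leave-one-out estimate of leverage scores from \cite{CLMMPS}.

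\begin{theorem}[Smallest singular value]\label{thm:stable}
Let $Z$ be a real standard Gaussian and let $0<\e\le1$. There are $c>0$ and $r_0$, depending only on $\e$, with the following property. If $A$ is an $r\times n$ matrix with $r\ge r_0$, $0<p\le1/2$, $t>0$ and $k\ge(1+\e)(\sqrt r+\sqrt t)^2$, then for every $\sigma>0$,
\[
\P\Big(\sigma_r(A\Omega_k)\ge\frac{c\,\sigma}{\sqrt{\ln r}}\Big)\ge\P\big(\sigma_r(A_{X_t})\ge\sigma\big)-\e .
\]
\end{theorem}

\begin{proof}
In this proof, $C$ depends only on $\e$. For $\eta>0$ put $M_i=\eta I+\sum_{v\le i}y_vy_v^*$. We construct a set $X$, distributed as $X_t$, such that
\begin{equation}\label{eq:loewner}
A_XA_X^*\preceq C\ln r\cdot M_k
\end{equation}
with probability at least $1-\e$. The theorem follows by taking $\eta=\sigma^2/(2C\ln r)$. Denote
\[
\delta=\frac\e{20},\qquad u=\frac{\sqrt t}{\sqrt r+\sqrt t},\qquad\beta=(1-\delta)\max(u,\delta),\qquad i_0=\Big\lceil\frac{(1+\delta)^3r}{1-u}\Big\rceil,\qquad\mu=\frac t{(1-\delta)^3u}.
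\]
Since $r/(1-u)+t/u=(\sqrt r+\sqrt t)^2$, for large $r$ we have
\begin{equation}\label{eq:budget}
i_0+\delta r+\mu\le(1-\e/4)k .
\end{equation}

\begin{description}
\item[Step 1:] Let $\Phi_i=\P(y^*M_i^{-1}y>1/\delta\mid M_i)$, which is non-increasing in $i$. For $v\le N$ put $q_v=y_v^*(M_N-y_vy_v^*)^{-1}y_v$. Then
\[
\sum_{v\le N}\frac{q_v}{1+q_v}=\sum_{v\le N}y_v^*M_N^{-1}y_v\le r,
\]
so at most $(1+\delta)r$ of the $q_v$ exceed $1/\delta$. Take $N=i+s$ for an integer $s\ge1$. By exchangeability, the last $s$ of them all exceed $1/\delta$ with probability at most $((1+\delta)r/i)^s$. For each $i<v\le N$, the event $q_v\le1/\delta<y_v^*M_i^{-1}y_v$ has probability at most $\E\Phi_i-\E\Phi_{i+s}$. Therefore,
\[
\E\Phi_i^s\le\big((1+\delta)r/i\big)^s+s(\E\Phi_i-\E\Phi_{i+s}).
\]
By telescoping, there is a deterministic $i\in[i_0,i_0+\delta r]$ with $\E\Phi_i-\E\Phi_{i+s}\le s/(\delta r)$. We have $1-\beta\ge\max\{\delta,(1-u)/(1+\delta)\}$, so Markov's inequality gives
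\[
\P(\Phi_i>1-\beta)\le(1+\delta)^{-s}+s^2\delta^{-s-1}/r\le\e/2,
\]
when first $s$ and then $r_0$ are chosen large. From now on we condition on $\omega_1,\dots,\omega_i$ and assume $\Phi_i\le1-\beta$. On the opposite event, $X$ is drawn independently.

\item[Step 2:] Write $\ell(x)=x^*M_i^{-1}x$ and $\ell_S=\sum_{j\in S}\ell(a_j)$. Given $S$, the variable $\ell(y)$ is a non-negative Gaussian quadratic form with mean $\ell_S$. By diagonalizing it, we get $\E(e^{-\delta\ell(y)/2}\mid S)\le(1+\delta\ell_S)^{-1/2}$. Put $L=4e\delta^{-5}$. If $\ell_S>L$, it follows that $\P(\ell(y)\le1/\delta\mid S)\le\delta^2/2\le\delta\beta$. Hence,
\begin{equation}\label{eq:good}
\P\big(\ell(y)\le1/\delta,\ \ell_S\le L\big)\ge(1-\delta)\beta .
\end{equation}

Let $B=\{j:\ell(a_j)>L\}$, and let $y'$ be the contribution to $y$ of the columns outside $B$. We say that a test vector \emph{isolates} $j\in B$ if $S\cap B=\{j\}$, its $j$th entry has modulus at least $\delta$, and $\ell(y')\le1/\delta$. The event in Eq.~\eqref{eq:good} implies $S\cap B=\emptyset$. By the independence of the entries, a given $j\in B$ is isolated with probability at least
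\[
\frac p{1-p}\,\P(|Z|\ge\delta)\,(1-\delta)\beta\ge\gamma(1-\delta)^3u=\frac{\gamma t}{\mu}.
\]

Consider the next $N'$ test vectors, where $N'$ is an independent Poisson variable with mean $\mu$. Each isolates at most one index. By Poisson splitting, the indices in $B$ are isolated independently, each with probability at least $1-e^{-\gamma t}$. Thin them to this probability, and sample the indices outside $B$ independently with the same probability. The resulting set $X$ is distributed as $X_t$. By Eq.~\eqref{eq:budget} and Chebyshev's inequality, $i+N'\le k$ with probability at least $1-16/(\e^2k)$.

\item[Step 3:] If a test vector isolates $j$, then $a_ja_j^*\preceq2\delta^{-2}(yy^*+y'y'^*)$. Hence, when $i+N'\le k$,
\[
A_XA_X^*\preceq2\delta^{-2}M_k+2\delta^{-2}\sum_{i<v\le k}y_v'y_v'^*\one_{\{\ell(y_v')\le1/\delta\}}+\sum_{j\in X\setminus B}a_ja_j^* .
\]
Put $\Gamma=p\sum_{j\notin B}a_ja_j^*$. Each of the two sums has independent summands bounded by $LM_i$, and its expectation is at most $2k\Gamma$. By Theorem \ref{thm:chernoff}, outside an event of probability $4/r$,
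\begin{equation}\label{eq:almost}
A_XA_X^*\preceq C(k\Gamma+\ln r\cdot M_k).
\end{equation}

It remains to bound $k\Gamma$. Given $S$ with $\ell_S\le2L$, we have $\P(\ell(y)>24L\mid S)\le1/12$. For every vector $f$ we also have $\E(|f^*y|^4\mid S)\le3(\E(|f^*y|^2\mid S))^2$. The Cauchy--Schwarz inequality gives
\[
\E\big(yy^*\one_{\{\ell(y)\le24L\}}\mid S\big)\succeq\frac12\sum_{j\in S}a_ja_j^* .
\]
For $j\notin B$, Eq.~\eqref{eq:good} implies $\P(j\in S,\ \ell_S\le2L)\ge p\,\P(\ell_S\le L)\ge p\delta/4$. Thus, $\E\,yy^*\one_{\{\ell(y)\le24L\}}\succeq\delta\Gamma/8$. We apply the lower bound in Theorem \ref{thm:chernoff} to these truncated matrices for $i<v\le k$. There are at least $\e k/4$ of them, and their sum is at most $M_k$. Hence, $k\Gamma\preceq C\ln r\cdot M_k$ outside an event of probability $2/r$.
\end{description}
Together with Eq.~\eqref{eq:almost}, this proves Eq.~\eqref{eq:loewner}. The total failure probability is at most $\e/2+16/(\e^2k)+6/r\le\e$ for large $r_0$.
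\end{proof}

We apply the theorem to $V^*$ and substitute the result in Eq.~\eqref{eq:hmt}.

\begin{corollary}
Let $Z,\e,r,p,t,k$ be as in Theorem \ref{thm:stable}. Let $A$ be any matrix whose leading right singular vectors satisfy $\P(\sigma_r((V^*)_{X_t})\ge\sigma)\ge1-\e$. Then, with probability at least $1-2\e$,
\[
\|A-QQ^*A\|_2\le\Big(1+\frac{\sqrt{\ln r}\,\|\Omega_k\|_2}{c\,\sigma}\Big)\sigma_{r+1}(A).
\]
\end{corollary}

\section{Examples}\label{sec:examples}

We evaluate the formulas in four cases. The parameters $d$ and $\alpha$ are fixed, and the limits are in probability.

\begin{enumerate}
\item \emph{The identity.} Let $A=I_n$, $k=n$ and $p=d/n$. Then $\rho(xn)/n\to1-e^{-dx}$, and Theorem \ref{thm:rank} gives
\[
\frac1n\rank\Omega_n\to\min_{0\le x\le1}\{2-e^{-dx}-x+x\ln x\}.
\]
At a minimizer, $x'=e^{-dx}$ satisfies $x=e^{-dx'}$, and the value is $2-x-x'-dxx'$. This is the known Karp--Sipser formula \cite{KS,CEGHR}.

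\item \emph{An incidence matrix.} Let $A$ be the signed incidence matrix of the complete graph on $N$ vertices, with $n=\binom N2$, $p=d/n$ and $k/N\to\alpha$. The rank of a set of columns is $N$ minus the number of components of the corresponding graph. A random graph of average degree $s$ has asymptotically $\kappa(s)N$ components, where $\kappa(s)=\sum_{j\ge1}j^{j-2}s^{j-1}e^{-sj}/j!$ \cite{ER}. Hence, for every $Z$,
\[
\frac1N\rank(A\Omega_k)\to\min_{0\le x\le\alpha}\{1-\kappa(2dx)+D(x,\alpha)\}.
\]

\item \emph{Fourier matrices.} Suppose that every $r$ columns of the rank $r$ matrix $A$ are independent, $p=d/n$, $r\to\infty$ and $n/r\to\infty$. Then $\tau=(1+o(1))r/d$. A fraction $e^{-d}+o(1)$ of the test vectors is zero, which bounds $T$ from below. With Corollary \ref{cor:universal} we get
\[
T=(1+o(1))\frac r{1-e^{-d}} .
\]
So the first bound in that corollary is sharp for every limiting ratio $r/\tau$, and $d=1$ gives the constant $e/(e-1)$. The large test matrices in \cite{AA} are $F\Sigma F$, where $F$ is the DFT matrix. For them, $V^*$ is a Vandermonde matrix with distinct nodes, so this example applies. At their density $p=3/n$, the threshold is asymptotic to $r/(1-e^{-3})\approx1.052\,r$.

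\item \emph{Blocks of different coherence.} Let $A$ be block diagonal with a fixed number of blocks of the preceding kind. Block $i$ has rank $r_i$, proportional to $r$, and $n_i$ columns, where $pn_i\to d_i\in(0,\infty)$ and $pr\to0$. For $t=\mathcal{O}(r)$,
\[
\rho(t)=\sum_i\min\{r_i,(1+o(1))d_it\}+\mathcal{O}(\sqrt r).
\]
We write the sum as a minimum over the set $I$ of blocks in which the second term is chosen, and apply Eq.~\eqref{eq:legendre} to each $I$. This determines $b$. Since $\tau=(1+o(1))\max_ir_i/d_i$, Theorem \ref{thm:time} gives
\[
T=(1+o(1))\max_{I\ne\emptyset}\frac{\sum_{i\in I}r_i}{1-\exp(-\sum_{i\in I}d_i)} .
\]
\end{enumerate}

\section*{Conclusion}

Up to an error $\mathcal{O}(k^{2/3})$, the rank of the product of any matrix with a sparse i.i.d.\ matrix is determined by the expected ranks of its column samples. The number of test vectors that recover the image is $(1+o(1))\max(\tau,b)$, and it exceeds the trivial lower bound $\max(r,\tau)$ by a factor of at most $e/(e-1)+o(1)$. Both results are uniform in the matrix, the density and the distribution of the non-zero entries.

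The conditioning bound is less precise. It is proved for Gaussian non-zero entries, it loses a factor $\sqrt{\ln r}$, and the size $(\sqrt r+\sqrt t)^2$ can be four times $\max(r,t)$. We have not determined the sharp threshold for a prescribed smallest singular value, or whether the error $k^{2/3}$ can be lowered to $\sqrt k$.

\end{document}
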